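# Optimal Group-Relative Advantage Estimation under Arbitrary Reward Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-relative policy optimization estimates advantages from a few rollouts of one prompt. Its robust variants replace the group mean by a robust center, but this does not ensure that training follows the clean reward. We determine when any method can ensure it. Bounded rewards are observed with independent additive noise whose law is unknown and may change with every group. We assume no moments and no symmetry, only that some unit interval carries noise mass at least $\alpha$.

We characterize the smallest achievable advantage bias exactly for every group size $G$. It equals $\big(\frac{1-\sqrt\alpha}{1+\sqrt\alpha}\big)^{G-o(G)}$ for fixed $\alpha$, and it has a phase transition at $G\asymp\alpha^{-2/3}$ as $\alpha\to0$. Up to a factor of two, it is also the best long-run regret per round of any learner. We then construct an explicit advantage with bias $\eta$ whose group size and magnitude are both $O_\alpha(\log(1/\eta))$, and prove that both orders are optimal. Multi-agent policy optimization with this advantage attains the standard bounded-reward rates up to logarithmic factors.

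## 1 Introduction

Reinforcement learning for language models, with one agent or several, commonly relies on group-relative advantages. Several rollouts of a prompt are scored, and each score is compared with the others (Shao et al., 2024). The scores come from reward models and graders, whose errors can be skewed and heavy-tailed.

Li et al. (2026a) address this with the Adaptive Robust Estimator (ARE), which centers the rewards at a median of blockwise M-estimates. Under a $(1+\epsilon)$-th moment, they bound the error of this center by order $G^{-\epsilon/(1+\epsilon)}$ from $G$ samples. This leaves open the question behind their method: *can a group of noisy rewards produce a bounded update that follows the clean reward?* A bound on the center does not answer it, and for noise with Cauchy tails there is no mean to estimate.

A central obstacle is that the noise law depends on the prompt and on the stage of training. It cannot be learned by pooling data, so it must be cancelled within each group. We find the limits of such cancellation. Our contributions are as follows.

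- We show that the least worst-case bias $b(G,\alpha)$ of an advantage rule equals the value of a polynomial extremal problem. No learner can have worst-case regret per round below $b(G,\alpha)/2$, however many groups it sees.
- We find the exact exponential rate of $b(G,\alpha)$ in $G$. We also show that learning becomes possible at $G\asymp\alpha^{-2/3}$ when inliers are rare. This exponent comes from the element distinctness problem of quantum query complexity.
- We construct the Fourier Advantage Estimator (FAE). For every fixed $\alpha\in(0,1)$, its group size and its magnitude both have optimal order. The main tool is a Bernstein inequality on level sets of arbitrary characteristic functions.
- We prove convergence for the clean objective in finite games and in smooth potential games. Groups of size $\Theta(\log n)$ are necessary and sufficient for $\widetilde O(\sqrt n)$ regret over $n$ rounds.

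## 2 Methodology

This section specifies the noise model, the advantage rules, and their use in training. The symbols $c,C$ denote positive absolute constants that may change between occurrences. A subscript $\alpha$ indicates dependence on $\alpha$.

### 2.1 Noisy Group Protocol

For $\alpha\in(0,1)$, let $\mathcal N_\alpha$ be the set of laws on $\mathbb R$ that give mass at least $\alpha$ to some closed interval of length one. The location of this interval is unknown. Every law belongs to some $\mathcal N_\alpha$.

**Assumption 2.1.** Given the prompt and the training history, the $G\ge2$ rollouts are i.i.d. Their clean rewards $X_1,\dots,X_G$ have a law $P$ on $[0,1]$. The learner observes
$$Y_i=X_i+\xi_i,$$
where the $\xi_i$ are i.i.d. with a law $\mu\in\mathcal N_\alpha$ and are independent of the rollouts. Both $P$ and $\mu$ are unknown and may differ between groups.

### 2.2 Advantage Rules

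**Definition 2.2.** A *rule* is a bounded measurable map $A:\mathbb R^G\to\mathbb R$. Its bias and the *bias floor* are
$$\operatorname{Bias}(A)=\sup_{P,\ \mu\in\mathcal N_\alpha,\ x\in[0,1]}\Big|\mathbb E\,A(x+\xi_1,Y_2,\dots,Y_G)-(x-\mathbb E_PX)\Big|,\qquad b(G,\alpha)=\inf_A\operatorname{Bias}(A).$$

The advantage $A_i$ of rollout $i$ is obtained by rotating $Y_i$ into the first position. The normalized advantages of GRPO and ARE are rules in this sense, after averaging over any random blocking.

### 2.3 Robust Multi-Agent Policy Optimization

Suppose agent $j$ has parameters $\theta_j$ and a clean return $X^j$ observed as in Assumption 2.1. Let $s_i^j$ be the gradient in $\theta_j$ of the log-probability of rollout $i$. Each agent applies the rule to its own noisy returns and takes the on-policy step
$$\theta_j\leftarrow\theta_j+\frac{\gamma}{G}\sum_{i=1}^GA_i^js_i^j.\tag{1}$$
The bias of $A$ controls the systematic error of this step, and $\|A\|_\infty$ controls its fluctuations.

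## 3 Fourier Advantage Estimator

Let $\varphi_P$ and $\varphi$ be the characteristic functions of $X$ and $Y$. Wherever $\varphi(t)\neq0$,
$$\mathbb E\,\frac{e^{it(x+\xi)}}{\varphi(t)}=\frac{e^{itx}}{\varphi_P(t)}=:f_x(t),\qquad f_x'(0)=i(x-\mathbb E_PX).\tag{2}$$
The noise cancels, and the clean advantage is the imaginary part of a derivative at zero. FAE computes this derivative numerically, using only frequencies where division by $\varphi$ is stable.

Given a target bias $\eta\in(0,1)$ and a large absolute constant $C_0$, set
$$\tau=\alpha/20,\qquad B=2/\tau,\qquad D=\Big\lceil C_0\log\frac2{\alpha\eta}\Big\rceil,\qquad m=\lceil4096B^2D\log B\rceil,\qquad G=2m+1.$$
Let $W(dt)=\frac D2(1+D|t|)^{-2}dt$ on $[-1,1]$. Its total mass is at most one. Split $Y_2,\dots,Y_G$ into a pilot block and a second block $Y_1',\dots,Y_m'$, each of size $m$.

1. **Select frequencies.** If the pilot's empirical law is not in $\mathcal N_{\alpha/4}$, return $0$. Otherwise let $\hat\varphi$ be its characteristic function, and put $\hat E=\{|t|\le1:|\hat\varphi(t)|\ge\tau\}$.
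2. **Build a differentiation formula.** Solve a linear system for the real polynomial $w$ of degree at most $D$ such that $\int_{\hat E}wq\,dW=q'(0)$ for every polynomial $q$ of degree at most $D$.
3. **Correct the denominator.** Put $z_j(t)=1-e^{itY_j'}/\hat\varphi(t)$ and
$$S(t)=\sum_{l=0}^D\binom ml^{-1}e_l\big(z_1(t),\dots,z_m(t)\big),$$
where $e_l$ is the elementary symmetric polynomial of degree $l$. Let $\bar S(t)$ be the projection of $S(t)$ onto the complex disc $\{|z|\le2\}$.

The estimator is
$$A^{\rm FAE}=\operatorname{Im}\int_{\hat E}w(t)\,\frac{e^{itY_1}}{\hat\varphi(t)}\,\bar S(t)\,W(dt).\tag{3}$$
It is unchanged when a constant is added to all rewards.

When most observations are outliers, $\hat E$ can have gaps at many scales near zero. The following inequality shows that Step 2 is stable nonetheless.

**Theorem 3.1 (Bernstein inequality on level sets).** Let $\varphi$ be the characteristic function of a law in $\mathcal N_\alpha$, and let $E=\{|t|\le1:|\varphi(t)|\ge\alpha/5\}$. For $D\ge1$, every complex polynomial $q$ of degree at most $D$ satisfies
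$$|q'(0)|^2\le(2/\alpha)^C\,D^3\int_E|q(t)|^2dt.$$

The power $D^3$ is the same as for the full interval.

## 4 Optimization Perspective

We now reduce the search for the best rule to polynomial approximation.

A *configuration* is a finite list $a=(a_1,\dots,a_k)$ of nonnegative numbers, called atoms, with sum at most one. Write $0$ for the empty configuration, $\oplus$ for concatenation, and $\mathcal K_\alpha$ for the configurations with $\max_ia_i\ge\alpha$.

Mark disjoint subintervals of $[0,1]$ with lengths $a_i$, and draw $G$ independent uniform labels. Two labels *collide* if they lie in the same marked interval. This defines an exchangeable partition $\Pi$ of $\{1,\dots,G\}$, the paintbox partition of Kingman (1978). Let $\Pi_0$ be the partition into singletons.

Let $\mathcal P_G$ be the space of functions $a\mapsto\mathbb E_ah(\Pi)$, where $h$ is any real function on partitions. Put $p_j(a)=\sum_ia_i^j$. The probability that $\Pi$ coarsens a given partition is the product of $p_j(a)$ over that partition's block sizes $j\ge2$. Möbius inversion gives
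$$\mathcal P_G=\operatorname{span}\Big\{p_{j_1}\cdots p_{j_l}:\ l\ge0,\ j_i\ge2,\ \textstyle\sum_ij_i\le G\Big\}.\tag{4}$$

**Theorem 4.1 (Exact bias floor).** For all $G\ge2$ and $\alpha\in(0,1)$,
$$b(G,\alpha)=\inf_{H\in\mathcal P_G,\ H(0)=1}\ \sup_{a\in\mathcal K_\alpha}|H(a)|.$$

The proof shows that the hardest noise consists of widely separated clusters. Rewards can then be compared only within a cluster, and $1-H(a)$ is the factor by which a rule scales the clean advantage. For example, $p_2$ ranges over $[\alpha^2,1]$ on $\mathcal K_\alpha$, so $b(2,\alpha)=(1-\alpha^2)/(1+\alpha^2)$.

## 5 Theoretical Properties

We first evaluate the floor in two regimes. We then turn to rules of small magnitude, and finally to policy optimization. All proofs are in Appendix B.

### 5.1 Large-Group Regime

Write $\rho(\alpha)=(1-\sqrt\alpha)/(1+\sqrt\alpha)$.

**Theorem 5.1 (Exact exponent).** For every $\alpha\in(0,1)$ and $G\ge2$, we have $b(G,\alpha)\ge\rho(\alpha)^G$. Moreover,
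$$\lim_{G\to\infty}b(G,\alpha)^{1/G}=\rho(\alpha).$$

Thus the least group size that permits bias $\eta$ is $(1+o(1))\log(1/\eta)/\log(1/\rho(\alpha))$ as $\eta\to0$. There is no breakdown at $\alpha=1/2$.

### 5.2 Rare-Inlier Regime

**Theorem 5.2 (Phase transition).** For all $G\ge2$ and $\alpha\in(0,1)$,
$$b(G,\alpha)\le2\exp\big(-c\min\{\alpha G^{3/2},\sqrt\alpha\,G\}\big).$$
Conversely, $b(G,\alpha)\ge1/4$ whenever $G\le c\alpha^{-2/3}$. As $\alpha\to0$, the floor tends to $1$ if $G\alpha^{2/3}\to0$, and to $0$ if $G\alpha^{2/3}\to\infty$.

The zero rule has bias one. Below the threshold, no rule is asymptotically better.

### 5.3 Optimality of FAE

The rules constructed for Theorem 4.1 can take very large values. FAE controls the magnitude as well.

**Theorem 5.3.** For all $\alpha,\eta\in(0,1)$, the rule (3) satisfies
$$\operatorname{Bias}(A^{\rm FAE})\le\eta,\qquad\|A^{\rm FAE}\|_\infty\le(2/\alpha)^C\log\frac2\eta,\qquad G\le\frac C{\alpha^2}\log\frac2\alpha\,\log\frac2{\alpha\eta}.$$

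**Theorem 5.4.** Fix $\alpha\in(0,1)$ and let $0<\eta\le\eta_0(\alpha)$. For every group size and every rule with $\operatorname{Bias}(A)\le\eta$, some instance of Assumption 2.1 has
$$\big(\mathbb E\,A(Y_1,\dots,Y_G)^2\big)^{1/2}\ge c_\alpha\log(1/\eta).$$

For fixed $\alpha$, Theorems 5.1 and 5.4 show that FAE has the optimal order in both group size and magnitude.

### 5.4 Convergence of Policy Optimization

Consider $n\ge2$ rounds with $K\ge2$ responses. In round $t$, the learner chooses a distribution $\pi_t$ and observes a group drawn from it. The environment chooses the reward laws and the noise law, possibly at random and using the past. With $u_t(k)$ the mean clean reward of response $k$, define
$$\operatorname{Reg}_n=\max_k\ \mathbb E\sum_{t=1}^n\big(u_t(k)-\langle\pi_t,u_t\rangle\big).$$
Let $\operatorname{Reg}_n^*$ be its minimax value over all learners, whether or not they use an advantage rule.

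**Theorem 5.5.** For every $G$ and $\alpha$,
$$\frac{\operatorname{Reg}_n^*}n\ge\frac{b(G,\alpha)}2\quad\text{for all }n,\qquad\limsup_{n\to\infty}\frac{\operatorname{Reg}_n^*}n\le2b(G,\alpha).$$
With $\eta=1/n$, exponential weights using FAE has $G=O_\alpha(\log n)$ and
$$\operatorname{Reg}_n\le C_\alpha\log n\,\sqrt{nK\log K}.$$

By Theorem 5.1, any regret bound $O(n^{1-c})$ requires $G=\Omega_\alpha(\log n)$.

In a finite game, each agent can treat its partners as part of the environment. If all agents use FAE with exponential weights, the law of the joint action in a uniformly random round is therefore an $\widetilde O(n^{-1/2})$-coarse correlated equilibrium of the clean game.

**Theorem 5.6.** Suppose an $L$-smooth potential $\Phi$ satisfies $\nabla_{\theta_j}\Phi=\mathbb E[X^js^j]$ for every agent, and $\sup\Phi-\Phi(\theta^1)\le\Delta$. Suppose the scores have mean zero given the prompt, and $\sum_j\mathbb E\|s^j\|^2\le\Gamma^2$. Run (1) with FAE, $\eta=1/n$, and a suitable constant step size. Then
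$$\frac1n\sum_{t=1}^n\mathbb E\|\nabla\Phi(\theta^t)\|^2\le C_\alpha\Gamma\log n\,\sqrt{\frac{L\Delta}n}+\frac{\Gamma^2}{n^2}.$$

The answer–critique–rewrite rewards of Li et al. (2026a) have a potential when the agents have separate parameters and the cross-improvement weight is one. Up to rescaling, it is the expected sum of the two rewrite scores.

## 6 Conclusion

Groups of logarithmic size can cancel additive reward noise without moments, symmetry, or a majority of inliers. Groups of fixed size leave an error that no amount of training removes. We characterized this error and gave a rule of optimal order for each fixed inlier mass.

Independence between noise and rollouts is an essential restriction. It excludes reward hacking and noise aimed at the best rollout, such as the injection used in the experiments of Li et al. (2026a). The constants of FAE and its dependence on $\alpha$ are not optimized, and we report no experiments. The order of $\log(1/b(G,\alpha))$ for $\alpha^{-2/3}\ll G\ll\alpha^{-1}$ remains open.

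## Impact Statement

This work is theoretical. Its guarantees concern noise around a given clean reward and do not address whether that reward describes desirable behavior.

## A Related Work

### A.1 Robust Policy Optimization

Kim (2026) centers rewards at the median, and Li et al. (2026a) use blockwise M-estimates. Li et al. (2026b) add bounded residuals and prove finite-group stability. They note that a robust center changes the target under asymmetry and that bounded residuals change the utility. Our target is the clean advantage itself.

When each response has its own tails with a bounded $(1+\epsilon)$-th moment, regret of order $n^{1/(1+\epsilon)}$ is unavoidable (Bubeck et al., 2013). Zhong et al. (2021) dispense with moments by assuming symmetry. We instead use the fact that the rollouts in a group share a noise law.

### A.2 Robust Estimation Methods

The closest model is the oblivious noise of Diakonikolas et al. (2023). They estimate a difference of means under one fixed noise law with an atom of mass $\alpha$. Accuracy $O(\eta)$ takes $\widetilde O(\eta^{-5}(C/\alpha)^{2/\eta})$ samples, and their clean variables need only bounded variance. Here each noise law is seen only $G$ times, which makes it an incidental parameter in the sense of Neyman and Scott (1948).

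Thresholding an estimated characteristic function is standard in deconvolution (Neumann, 1997). Bahmani (2020) and Kotekal and Gao (2024) use characteristic functions for robust location estimation.

Several proof ideas come from elsewhere. Chebyshev approximation and moment matching are used for support size by Wu and Yang (2019), and Chebyshev approximation for panel data by Davezies et al. (2021). The polynomial in B.2 adapts the quantum walks of Ambainis (2007) and Szegedy (2004). The summation over scales in B.4 follows the approach to Green's functions of Benedicks (1980) and Carleson and Totik (2004). Our addition there is to derive the required thickness from positive definiteness. The symmetric polynomial bound in B.5 is of the type studied by Gopalan and Yehudayoff (2020).

## B Technical Proofs

### B.1 Proof of Theorem 4.1

**From rules to polynomials.** For a configuration $a$ and $R>1$, consider the random noise law
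$$\mu_a=\sum_ja_j\delta_{U_j}+\Big(1-\sum_ja_j\Big)\mathrm{Unif}[0,R],\qquad U_j\overset{\rm iid}{\sim}\mathrm{Unif}[0,R].\tag{5}$$
If $a\in\mathcal K_\alpha$, every realization belongs to $\mathcal N_\alpha$. After averaging over the $U_j$, the noise vector is generated by drawing $\Pi$ and giving each block an independent uniform location. Its law given $\Pi$ does not depend on $a$.

For a rule $A$, define
$$h(\Pi)=1-\tfrac12\mathbb E\big[A(1+\xi_1,\xi_2,\dots,\xi_G)-A(\xi_1,1+\xi_2,\dots,1+\xi_G)\mid\Pi\big].$$
The two clean advantages here are $1$ and $-1$. Hence $H(a)=\mathbb E_ah(\Pi)$ satisfies $|H|\le\operatorname{Bias}(A)$ on $\mathcal K_\alpha$. Given $\Pi_0$, the laws of the two arguments of $A$ are within $G/R$ in total variation. Thus $|H(0)-1|\le G\|A\|_\infty/R$. Divide by $H(0)$ and let $R\to\infty$.

**From polynomials to rules.** Let $H(a)=\mathbb E_ah(\Pi)$ satisfy $H(0)=1$ and $|H|\le\eta$ on $\mathcal K_\alpha$. By (4) and truncation, the bound extends to countable configurations with an atom of size at least $\alpha$. By exchangeability we may take $h$ permutation invariant. Note that $h(\Pi_0)=1$.

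Let $N(\Pi)$ count the ordered pairs of distinct indices in a common block. For $j\ge2$, set $c_j(\Pi_0)=0$, and otherwise
$$c_j(\Pi)=G\,(1-h(\Pi))\,\frac{\mathbf 1\{1\text{ and }j\text{ share a block}\}}{N(\Pi)}.$$
Exchangeability gives $\sum_j\mathbb E_ac_j(\Pi)=1-H(a)$.

Choose $\ell$ uniformly from $\{2,4,\dots,2^J\}$, and cut $\mathbb R$ into cells of length $\ell$ with a uniform offset. Let $\Pi(y)$ group the coordinates of $y$ by cell. Define
$$A(y)=\mathbb E_{\rm grid}\sum_{j\ge2}c_j(\Pi(y))(y_1-y_j).$$
This is bounded, since only differences of size at most $2^J$ contribute.

Let $Y=X+\xi$ with $X_1=x$. Given $X$, $\xi$ and $\ell$, we have $\Pi(Y)\ne\Pi(\xi)$ with probability at most $G/\ell$. Also, $c_j(\Pi(Y))$ and $c_j(\Pi(\xi))$ both vanish unless $|Y_1-Y_j|\le2\ell$. For every $d\ge0$, the dyadic sum $\sum_\ell(d/\ell)\mathbf 1\{d\le2\ell\}$ is at most $4$. Replacing $\Pi(Y)$ by $\Pi(\xi)$ therefore changes $A(Y)$ by at most $8G^2\max_j\|c_j\|_\infty/J$.

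After this replacement, each term $c_j(\Pi(\xi))(\xi_1-\xi_j)$ is bounded and has mean zero, by swapping $\xi_1$ and $\xi_j$. The remaining terms have mean
$$(x-\mathbb E_PX)\big(1-\mathbb E_{\rm grid}H(a)\big),$$
where $a$ lists the $\mu$-masses of the cells. One of these is at least $\alpha$ unless the grid cuts the inlier interval, which has probability at most $1/J$. Thus $\operatorname{Bias}(A)\le\eta+O(1/J)$, with a constant depending only on $G$ and $h$. Let $J\to\infty$. ∎

### B.2 Proof of Theorem 5.1 and the Upper Bound in Theorem 5.2

Let $T_k$ be the Chebyshev polynomial. For $\beta\in(0,1)$,
$$\tfrac12\rho(\beta)^{-k}\le T_k\Big(\frac{1+\beta}{1-\beta}\Big)\le\rho(\beta)^{-k}.$$

**Lower bound.** On configurations with a single atom $x$, any $H\in\mathcal P_G$ is a polynomial in $x$ of degree at most $G$. Chebyshev's extremal inequality gives $|H(0)|\le\rho(\alpha)^{-G}\max_{[\alpha,1]}|H|$. Apply Theorem 4.1.

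**Upper bound.** Keep a table of $d\le G$ uniform labels. In each step, replace a uniformly chosen entry by a fresh label. The transition operator $\mathsf P$ on $L^2([0,1]^d)$ is an average of orthogonal projections. Let $U$ be the indicator that the table has no collision, and set $\mathsf Q=U\mathsf PU$. This operator is positive semidefinite.

The quantity $\langle U,\mathsf Q^kU\rangle$ is the probability that $k+1$ successive tables have no collision. Given the replaced positions, this event depends only on the partition of $d+k$ labels. As a function of $a$, the probability therefore belongs to $\mathcal P_{d+k}$. It equals one at $a=0$.

Suppose that $\|\mathsf Q\|\le1-\beta$ for all $a\in\mathcal K_\alpha$. Set
$$H(a)=\frac{\big\langle U,\ T_{G-d}\big(\frac{2\mathsf Q}{1-\beta}-I\big)U\big\rangle}{T_{G-d}\big(\frac{1+\beta}{1-\beta}\big)}.$$
Then $H\in\mathcal P_G$ and $H(0)=1$. The spectral theorem and Theorem 4.1 give
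$$b(G,\alpha)\le2\rho(\beta)^{G-d}.\tag{6}$$

To bound $\|\mathsf Q\|$, fix a set of length $\alpha$ inside a marked interval. A table without collisions has at most one label in this set. Let $v$ equal $1$, $y>0$, or $0$ according as the table has zero, one, or more such labels. On tables without collisions, $\mathsf Pv/v$ takes the two values
$$1-\alpha+\alpha y,\qquad1-\alpha\Big(1-\frac1d\Big)+\frac{1-\alpha}d\Big(\frac1y-1\Big).$$
By the Schur test, $\|\mathsf Q\|$ is at most the larger one.

Taking $y=d^{-1/2}$ permits $\beta=\alpha-d^{-1/2}$ when $d>\alpha^{-2}$. In (6), take $G$-th roots, then let $G\to\infty$, and then $d\to\infty$. This proves Theorem 5.1.

For $2\le d\le2/\alpha$, take $y=1-d\alpha/8$. The first value is $1-d\alpha^2/8$. The second is at most $1-\alpha/4$, which is no larger. So $\beta=d\alpha^2/8$ is permitted. Choose $d=\min\{\lfloor G/2\rfloor,\lfloor2/\alpha\rfloor\}$ and use $\rho(\beta)\le e^{-2\sqrt\beta}$. This gives the upper bound in Theorem 5.2 for $G\ge4$. For $G<4$ it follows from $b\le1$. ∎

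### B.3 Proof of the Lower Bound in Theorem 5.2

We use the following result.

**Element distinctness (Aaronson and Shi, 2004; Ambainis, 2005).** Let $\Psi$ be a real polynomial in the indicators $\mathbf 1\{f(i)=v\}$ of a map $f:[N]\to[N]$, with $N\ge2$. If $|\Psi-1|\le1/3$ on injective maps and $|\Psi|\le1/3$ on all others, then $\deg\Psi\ge c_0N^{2/3}$ for an absolute constant $c_0>0$.

Suppose $2\le G\le c\alpha^{-2/3}$ with $c$ small, so that $\alpha$ is small too. Suppose also that $H\in\mathcal P_G$ has $H(0)=1$ and $|H|\le1/4$ on $\mathcal K_\alpha$.

**Step 1 (choose a base configuration).** For any configuration $a$, the polynomial $x\mapsto H((1-x)a\oplus(x))$ has degree at most $G$ and is bounded by $1/4$ on $[1/2,1]$. Hence $|H(a)|\le T_G(3)\le6^G$.

Let $M_l$ be the maximum of $|H|$ over configurations with at most $l$ atoms. Choose $l$ to maximize $2^{-l}M_l$, and let $a^*$ attain $M_l$. Since $M_0=1$,
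$$M_l\ge2^l,\qquad l\le3G,\qquad M_{l+j}\le2^jM_l\quad(j\ge0).$$
As $|H(a^*)|\ge1$, all atoms of $a^*$ are smaller than $\alpha$. Their sum is at most $3G\alpha\le1/2$.

**Step 2 (turn collisions into atoms).** Let $N=\lfloor1/(48\alpha)\rfloor$, and let $(V_1,\dots,V_N)$ be uniform on the probability simplex. Given $f$, put $k_v=|f^{-1}(v)|$. Discard one element of each nonempty preimage, and let $Z_v$ be the sum of $V_i$ over the remaining elements of $f^{-1}(v)$. Define
$$\Psi(f)=\mathbb E\,H\big(a^*\oplus(Z_1/2,\dots,Z_N/2)\big)\big/H(a^*).$$

By (4), the integrand is a combination of monomials $\prod_vZ_v^{j_v}$ of degree at most $G$ in which no exponent equals one. In rising factorial notation, the Dirichlet moments are
$$\mathbb E\prod_vZ_v^{j_v}=\frac{\prod_v\big((k_v-1)_+\big)^{\overline{j_v}}}{N^{\overline{\sum_vj_v}}}.$$
For $j\ge2$ and every integer $k\ge0$,
$$\big((k-1)_+\big)^{\overline j}=(k-1)k\cdots(k+j-2),$$
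because both sides vanish at $k=0$. Each $k_v$ is linear in the indicators, so $\deg\Psi\le G$.

**Step 3 (approximation).** If $f$ is injective, then $Z=0$ and $\Psi(f)=1$. Otherwise, suppose $f$ has $j\ge1$ repeated values. The new configuration has at most $l+j$ nonzero atoms. It lies in $\mathcal K_\alpha$ unless all $j$ nonzero $Z_v$ are smaller than $2\alpha$.

Any $j<N$ of the $V_i$ have joint density at most $N^j$, so this exception has probability at most $(2\alpha N)^j$. Therefore
$$|\Psi(f)|\le\tfrac14+(4\alpha N)^j\le\tfrac13.$$
It follows that $G\ge c_0N^{2/3}$, a contradiction for small $c$. By Theorem 4.1, $b(G,\alpha)\ge1/4$.

Finally, taking powers of $H$ shows that $b(kG,\alpha)\le b(G,\alpha)^k$. If $G\alpha^{2/3}\to0$, choose $k=\lfloor c\alpha^{-2/3}/G\rfloor\to\infty$. Then $b(G,\alpha)\ge4^{-1/k}\to1$. ∎

### B.4 Proof of Theorem 3.1

Let $\zeta$ be the difference of two independent variables with characteristic function $\varphi$. Then $|\varphi(t)|^2=\mathbb E\cos(t\zeta)$. For integers $k\ge0$, define
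$$\omega_k=\mathbb P(|\zeta|\le2^k)\in[\alpha^2,1],\qquad\kappa_k=\sup_{j\ge1}\frac1j\log_2\frac{\omega_{k+j}}{\omega_k},$$
with $j$ ranging over integers.

For $\kappa>0$, cover $\{k:\kappa_k>\kappa\}$ greedily by disjoint intervals $[k,k+j)$ over which $\log_2\omega$ grows by more than $\kappa j$. This shows that the set has at most $\kappa^{-1}\log_2\alpha^{-2}$ elements. Consequently, for each absolute $c>0$,
$$\sum_ke^{-c/\kappa_k}\le C\log(2/\alpha).\tag{7}$$

Let $r_0=2^{-k_0}$, where $k_0\ge1$ will be chosen later. For $q\ne0$, normalize so that $\int_E|q|^2=\alpha^2r_0/10$. Put $v=\log^+|q|$, which is subharmonic on $\mathbb C$, and $V(R)=\max_{|z|\le R}v(z)$.

**Step 1 (local mass).** Let $F(t)=(\sin(t/2)/(t/2))^2$. Then $F\ge0.91$ on $[-1,1]$ and $0\le F(t)\le\min\{1,4/t^2\}$. The Fejér identities give
$$\int\Big(1-\frac{|t-x|}r\Big)_+|\varphi(t)|^2dt=r\,\mathbb E[\cos(x\zeta)F(r\zeta)],\tag{8}$$
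$$\int F\Big(\frac{t-x}r\Big)|\varphi(t)|^2dt=2\pi r\,\mathbb E[\cos(x\zeta)(1-r|\zeta|)_+].\tag{9}$$

Fix $k\ge1$ and a real $x$ in the shell $2^{-k-1}<|x|\le2^{-k}$. Let $r=2^{-k-i}$, where the integer $i$ satisfies
$$0\le i\le N_k:=\min\{1/(8\kappa_k)-4,\ k_0-k\}.$$
Split the expectation in (8) into three ranges.

- The range $|\zeta|\le2^k$ contributes at least $0.91\cos(1)\,\omega_k\ge0.49\,\omega_k$.
- The range $2^k<|\zeta|\le2^{k+i+4}$ has probability at most $(2^{1/8}-1)\omega_k\le0.1\,\omega_k$.
- The remaining dyadic ranges contribute at most $\sum_{l\ge1}4^{-2-l}\cdot1.1\cdot2^l\omega_k\le0.07\,\omega_k$ in absolute value.

Hence $\int_{x-r}^{x+r}|\varphi|^2\ge0.3\,r\omega_k$. Points outside $E$ contribute at most $0.08\,r\alpha^2$. Points of $E$ with $|q|>1$ contribute at most $\alpha^2r_0/10$. So the measure $|\varphi|^2\mathbf 1\{|q|\le1\}\,dt$ on $[x-r,x+r]$ has mass at least $0.1\,r\omega_k$. Let $\nu$ be its normalization to a probability measure.

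By (9), any interval $I$ of half-length $2^{-l}r$, with $l\ge0$, has $\int_I|\varphi|^2\le7\cdot2^{-l}r\,\omega_{k+i+l}$. Since $\omega_{k+i+l}\le1.1\cdot2^{l/2}\omega_k$,
$$\nu(I)\le80\cdot2^{-l/2}.\tag{10}$$

**Step 2 (contraction).** Let $g(z,t)$ be the Green function of the disc $|z-x|<4r$. For real $t$ with $|t-x|\le r$,
$$g(z,t)=\log\left|\frac{16r^2-(z-x)(t-x)}{4r(z-t)}\right|\le\log\frac{5r}{|z-t|},$$
and $g(z,t)\ge\log(15/8)$ when $|z-x|\le r$.

The potential $u=\int g(\cdot,t)\,\nu(dt)$ is continuous, harmonic off the support of $\nu$, and zero on the boundary. By (10), $u\le C$. Since $v=0$ on the support of $\nu$, the maximum principle gives $v\le(1-u/C)\max_{|z-x|\le4r}v$ in the disc. Thus
$$\max_{|z-x|\le r}v\le(1-c)\max_{|z-x|\le4r}v.$$
Iterate over the even integers $i\in[0,N_k]$. On shell $k$ we obtain
$$v(x)\le\beta_kV(5\cdot2^{-k}),\qquad\beta_k=\min\{1,(1-c)^{N_k/2}\}.\tag{11}$$
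This also holds trivially when $N_k<0$. By (7), $\sum_{k\le k_0}\beta_k\le C\log(2/\alpha)$.

**Step 3 (summing over scales).** Define the nondecreasing sequence
$$I_k=\frac1\pi\int_{\mathbb R}\frac{v(x)}{x^2+4^{-k}}\,dx.$$
Reflect the zeros of $q$ in the upper half-plane across the real axis to obtain $q^*$. Then $|q^*|=|q|$ on $\mathbb R$, and $|q(x+iy)|\le|q^*(x+iR)|$ for $|y|\le R$. In the upper half-plane, $\log|q^*|$ is the Poisson integral of $\log|q|$. Taking $R=5\cdot2^{-k}$ and comparing Poisson kernels gives
$$V(5\cdot2^{-k})\le C2^{-k}I_k.\tag{12}$$

The kernel of $I_{k+1}-I_k$ is at most $C\min\{4^k,4^{-k}x^{-4}\}$. By (11) and (12), shell $j$ contributes at most $C\beta_j2^{k-j}I_k$ to this difference when $j\ge k$, and at most $C\beta_j4^{j-k}I_k$ when $j<k$. The region $|x|>1/2$ contributes at most $C4^{-k}I_0$. Therefore
$$I_{k+1}\le I_k\Big(1+C4^{-k}+C\sum_{j\ge1}\beta_j2^{-|j-k|}\Big).$$
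Multiplying over $k<k_0$ yields $I_{k_0}\le(2/\alpha)^CI_0$.

**Step 4 (conclusion).** Identity (8) with $x=0$ and $r=1$ gives $\int_{-1}^1|\varphi|^2\ge0.9\alpha^2$. Subtracting the same two sets as in Step 1 shows that $\{t\in[-1,1]:|q(t)|\le1\}$ has measure at least $\alpha^2/2$.

The Remez inequality states that $\sup_I|q|\le(4|I|/|I'|)^D\sup_{I'}|q|$ for a subset $I'$ of positive measure of an interval $I$. It gives
$$v(x)\le D\log\big(16\max\{1,|x|\}/\alpha^2\big).$$
Thus $I_0\le CD\log(2/\alpha)$, and $I_{k_0}\le\Lambda D$ with $\Lambda=(2/\alpha)^C$ independent of $k_0$.

Choose $k_0$ with $\Lambda D\le2^{k_0}<2\Lambda D$. By (12), $|q|\le C$ on $|z|\le r_0$. Cauchy's estimate now gives
$$|q'(0)|^2\le Cr_0^{-2}=10C\alpha^{-2}r_0^{-3}\int_E|q|^2.$$
Since $r_0^{-1}<2\Lambda D$, the theorem follows. ∎

### B.5 Proof of Theorem 5.3

The bound on $G$ follows from the definitions. The law of $Y$ belongs to $\mathcal N_{\alpha/2}$. By Hoeffding's inequality, the pilot is rejected with probability at most $e^{-m\alpha^2/8}$. Set $\hat E=\emptyset$ in that case.

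**Step 1 (magnitude).** Choose an odd $D'\in\{D,D+1\}$ and put $\chi(t)=T_{D'}(t)/(D't)$. This polynomial is even and has degree at most $D$. It satisfies $|\chi(0)|=1$ and $|\chi(t)|\le2/(1+D|t|)$ on $[-1,1]$.

For an accepted pilot, apply Theorem 3.1 to $q\chi$ and $\hat\varphi$, with $\alpha/4$ in place of $\alpha$. This gives
$$|q'(0)|\le\Lambda D\,\|q\|_{L^2(\hat E,W)}\qquad(\deg q\le D),$$
where $\Lambda=(2/\alpha)^C$. Since $\|w\|^2_{L^2(\hat E,W)}=w'(0)$, we get $\|w\|_{L^2(\hat E,W)}\le\Lambda D$. Hence $|A^{\rm FAE}|\le B\Lambda D$, which is the stated bound.

**Step 2 (clipping is rare).** Fix $t\in\hat E$, so that $|z_j|\le B$. Suppose the average $\bar z$ of the $z_j$ has $|\bar z|\le1/16$. For complex $\lambda$,
$$\Big|\prod_j(1+\lambda z_j)\Big|\le\exp\big(m|\lambda||\bar z|+m|\lambda|^2B^2/2\big).$$
For $1\le l\le D$, apply Cauchy's estimate on $|\lambda|=16l/m$. Using $m\ge256B^2D$ and $\binom ml\ge(m/l)^l$, we obtain
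$$\binom ml^{-1}|e_l|\le(e^{3/2}/16)^l\le2^{-l}.$$
Thus $\bar S=S$ whenever $|\bar z|\le1/16$. In all cases, $|\bar S-S|\le|S|\le2B^D$.

**Step 3 (the denominator).** Put $z=1-\varphi/\hat\varphi$. Independence gives $(1-z)\,\mathbb E[S\mid\text{pilot}]=1-z^{D+1}$. Define
$$\varepsilon(t)=\mathbf 1_{\hat E}(t)\,\big|1-(1-z)\,\mathbb E[\bar S\mid\text{pilot}]\big|\le2B.$$
At a fixed $t$, each block's empirical characteristic function is within $\tau/32$ of $\varphi(t)$, except with probability at most
$$\delta=4e^{-m\tau^2/4096}\le4B^{-4D}.$$
If the pilot is this accurate and $t\in\hat E$, then $|z|\le1/32$. In that case $|\bar z|\le1/16$, except with conditional probability at most $\delta$. By Step 2,
$$\mathbb E\,\varepsilon(t)^2\le(32^{-D}+4B^D\delta)^2+4B^2\delta\le C4^{-D}.\tag{13}$$

**Step 4 (bias).** For complex $|t|\le2$, we have $\operatorname{Re}\mathbb Ee^{it(X-1/2)}\ge e^{-1}\cos1$. So $f_x$ is analytic and bounded by $14$ on this disc. Its Taylor polynomial of degree $D$ has error at most $14\cdot2^{-D}$ on $[-1,1]$. For an accepted pilot, it follows that
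$$\Big|\int_{\hat E}wf_x\,dW-f_x'(0)\Big|\le14\Lambda D2^{-D}.$$
Moreover, $\mathbb Ee^{it(x+\xi)}=f_x(t)\varphi(t)$, so
$$\mathbb E[A^{\rm FAE}\mid\text{pilot},X_1=x]=\operatorname{Im}\int_{\hat E}wf_x\,(1-z)\,\mathbb E[\bar S\mid\text{pilot}]\,dW.$$
Combining these with (2), (13) and Cauchy–Schwarz gives
$$\operatorname{Bias}(A^{\rm FAE})\le C\Lambda D2^{-D}+e^{-m\alpha^2/8}.$$
This is at most $\eta$ when $C_0$ is large enough. ∎

### B.6 Proof of Theorem 5.4

We construct many instances with the same observed law. Accuracy on all of them forces the rule to respond linearly over a long range.

**Step 1 (the instances).** Let $\vartheta=(1-\alpha)/4$, and let $D\ge2$ be an integer to be chosen. Write $g_s(y)=(1-s)s^y$ on $\{0,1,2,\dots\}$, and set
$$g=(1-\vartheta)g_\vartheta+\vartheta g_{1-1/D}.$$
Let $\mathsf Sg(y)=g(y-1)$ be the shift. Then $\mathsf Sg\le g/\vartheta$ and $g(0)\ge\alpha$. For $0\le\lambda\le\vartheta/8$, define
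$$\mu_\lambda=\sum_{k\ge0}(-\lambda)^k(\mathsf S-I)^kg=\frac1{1-\lambda}\sum_{k\ge0}\Big(\frac{-\lambda}{1-\lambda}\Big)^k\mathsf S^kg.$$
Both series equal $(I+\lambda(\mathsf S-I))^{-1}g$. The second alternates with nonincreasing terms, so $\mu_\lambda\ge0$. Its total mass is one and $\mu_\lambda(0)\ge\alpha$.

With $P=\mathrm{Bernoulli}(\lambda)$ and noise $\mu_\lambda$, the observed law is $g$ for every $\lambda$.

**Step 2 (analytic continuation).** With the $Y_i$ i.i.d. from $g$, put $\psi(y)=\mathbb EA(y,Y_2,\dots,Y_G)$ and $\sigma^2=\mathbb EA(Y_1,\dots,Y_G)^2$. Then $\langle|\psi|,g\rangle\le\sigma$. Hence the numbers $d_k=\langle\psi,(\mathsf S-I)^kg\rangle$ satisfy $|d_k|\le(2/\vartheta)^k\sigma$. The function
$$f(\lambda)=\sum_{k\ge0}(-\lambda)^kd_{k+1}-1$$
is analytic and bounded by $M=1+4\sigma/\vartheta$ on $|\lambda|\le\vartheta/4$.

Subtracting the bias conditions at $x=1$ and $x=0$ gives $|f|\le2\eta$ on $[0,\vartheta/8]$. Apply the two-constants theorem in the disc slit along this segment. It gives $|f|\le M(2\eta)^c$ on $|\lambda|\le\vartheta/8$, where $c$ is absolute by scale invariance. By Cauchy's estimate,
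$$|d_k-\mathbf 1\{k=1\}|\le M(2\eta)^c(8/\vartheta)^{k-1}\qquad(k\ge1).$$

**Step 3 (a long linear range).** Expanding $\mathsf S^j=(I+(\mathsf S-I))^j$ gives
$$|\langle\psi,\mathsf S^jg\rangle-\langle\psi,g\rangle-j|\le M(2\eta)^c(9/\vartheta)^j.\tag{14}$$
Choose $D=\lfloor c\log(1/(2\eta))/\log(9/\vartheta)\rfloor$. The right side is then at most $M$ for $j\le D$.

Let $u$ be uniform on $\{0,\dots,D-1\}$, and put $s=1-1/D$. Directly from the geometric weights,
$$u\le4g_s,\qquad u*g_s\le4g_s,\qquad g_s*g_\vartheta\le2g_s.$$
So $u*g\le8g_s\le8g/\vartheta$. Averaging (14) over $j<D$ yields
$$(D-1)/2\le8\sigma/\vartheta+\sigma+M\le1+13\sigma/\vartheta.$$
Thus $\sigma\ge\vartheta(D-3)/26$, which proves the claim for small $\eta$. ∎

### B.7 Proofs of Theorems 5.5 and 5.6

**Lower bound in Theorem 5.5.** By Theorem 4.1, $b=b(G,\alpha)$ is the uniform distance on $\mathcal K_\alpha$ from the constant $1$ to the subspace $\mathcal F=\{F\in\mathcal P_G:F(0)=0\}$. Hahn–Banach gives a functional of norm one that vanishes on $\mathcal F$ and takes the value $b$ at $1$.

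The space is finite-dimensional, so $1-\varepsilon$ times this functional is a finite convex combination of signed evaluations. After normalization, we obtain a finitely supported signed measure $\nu$ on $\mathcal K_\alpha$ with
$$|\nu|(\mathcal K_\alpha)=1,\qquad\nu(\mathcal K_\alpha)\ge(1-\varepsilon)b,\qquad\int F\,d\nu=0\quad(F\in\mathcal F).$$

It suffices to use two responses, since further responses can be copies of the second. In each round, independently draw $a\sim|\nu|$ and then the noise law (5). In the first environment, the clean rewards are $(1,0)$ if $\nu(\{a\})>0$ and $(0,1)$ otherwise. In the second environment they are swapped. The environments have opposite best responses, each with gap at least $(1-\varepsilon)b$.

For every partition $\varpi\ne\Pi_0$, the function $a\mapsto\mathbb P_a(\Pi=\varpi)$ lies in $\mathcal F$. Given $\Pi=\varpi$, the sign of $\nu(\{a\})$ is therefore uniform, and the two environments produce the same observation law. Given $\Pi=\Pi_0$, their observation laws differ by at most $G/R$ in total variation.

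The laws of the histories thus differ by at most $nG/R$. For any learner, the two regrets sum to at least $n(1-\varepsilon)b(1-nG/R)$. Let $R\to\infty$ and $\varepsilon\to0$.

**Upper bounds in Theorem 5.5.** Let $A$ have bias at most $\eta$ and $|A|\le M$. Let $k_t$ be the first response of group $t$. Following Auer et al. (2002), run exponential weights with step size $\gamma$ on the nonnegative losses
$$\hat\ell_t(k)=\mathbf 1\{k_t=k\}\,(M-A_1)/\pi_t(k).$$
Given the past and the laws of round $t$, the mean of $\hat\ell_t(k)$ is within $\eta$ of $M-u_t(k)+\langle\pi_t,u_t\rangle$. Also $\mathbb E\langle\pi_t,\hat\ell_t^2\rangle\le4M^2K$. The exponential-weights inequality
$$\sum_t\big(\langle\pi_t,\hat\ell_t\rangle-\hat\ell_t(k)\big)\le\frac{\log K}\gamma+\frac\gamma2\sum_t\langle\pi_t,\hat\ell_t^2\rangle$$
then gives, after optimizing $\gamma$,
$$\operatorname{Reg}_n\le2M\sqrt{2nK\log K}+2\eta n.$$
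For the limit superior, fix a rule with bias at most $b+\varepsilon$, and let $n\to\infty$ and then $\varepsilon\to0$. For the last claim, apply Theorem 5.3. ∎

**Proof of Theorem 5.6.** Let $\hat g$ be the joint update direction in (1), and let $M=\|A^{\rm FAE}\|_\infty$. Given the history, the prompt and rollout $i$, the mean of $A_i^j$ is within $\eta$ of the clean advantage. The scores have mean zero, so the baseline drops out. Conditionally on the history, therefore,
$$\|\mathbb E\hat g-\nabla\Phi\|\le\eta\Gamma,\qquad\mathbb E\|\hat g\|^2\le M^2\Gamma^2.$$
As in Ghadimi and Lan (2013), smoothness gives
$$\mathbb E\Phi(\theta^{t+1})\ge\mathbb E\Phi(\theta^t)+\frac\gamma2\mathbb E\|\nabla\Phi(\theta^t)\|^2-\frac\gamma2\eta^2\Gamma^2-\frac{L\gamma^2}2M^2\Gamma^2.$$
Summing over $t$ bounds the average squared gradient by
$$\frac{2\Delta}{\gamma n}+\gamma LM^2\Gamma^2+\eta^2\Gamma^2.$$
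Take $\gamma=\sqrt{2\Delta/(LM^2\Gamma^2n)}$ and apply Theorem 5.3. ∎
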